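# Lower Bounds for Submodular Function Minimization over Left-Ordered Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Submodular functions with values in a totally ordered abelian group can be minimized by polynomially many oracle calls, group operations, and comparisons. This paper shows where that theorem stops for noncommutative groups with a left-invariant order. If the order is not Conradian, functions on $n$ elements that satisfy the usual submodular inequality, read verbatim, require $\Omega(2^n)$ oracle calls. For functions with diminishing returns for all increments of at most $\theta n$ elements, where $0<\theta<1$ is fixed, a fully combinatorial strongly polynomial algorithm exists if the order is Conradian, and $2^{\Omega(n)}$ oracle calls are necessary otherwise.

## 1 Introduction

Let $U$ be a set of $n\ge 1$ elements, and let $G$ be a totally ordered group. We write $G$ multiplicatively, so that products and inverses stand for additions and subtractions. When $G$ is abelian, a function $f:2^U\to G$ is *submodular* if

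$$f(X)\,f(Y)\ \ge\ f(X\cap Y)\,f(X\cup Y),\qquad \forall X,Y\subseteq U. \tag{1}$$

Real submodular functions can be minimized in strongly polynomial time, by the ellipsoid method of Grötschel–Lovász–Schrijver [9] or by the combinatorial algorithms of Iwata–Fleischer–Fujishige [12] and Schrijver [18]. Iwata [11] gave a strongly polynomial algorithm that is *fully combinatorial*: it only adds, subtracts, and compares function values. Faster algorithms of this kind are due to Iwata–Orlin [13] and Kamiyama [14], among others.

As pointed out in [11], such an algorithm works over every totally ordered abelian group. We ask how far this generality extends. We drop commutativity and only require the order to be *left-invariant*, so that the comparison of $x$ with $y$ is still decided by the difference $x^{-1}y$.

In this setting, (1) need not survive the normalization of $f(\emptyset)$ to the identity. We therefore also consider the law of diminishing returns, which does. For $1\le k\le n$, call $f$ *$k$-step submodular* if

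$$f(X)^{-1}f(X\cup A)\ \ge\ f(Y)^{-1}f(Y\cup A),\qquad \forall A\subseteq U \text{ with } |A|\le k,\quad \forall X\subseteq Y\subseteq U\setminus A. \tag{2}$$

Over an abelian group, (2) is equivalent to (1) for every $k$.

The dividing line turns out to be a classical condition of Conrad [3]. A left-invariant order is *Conradian* if for all $a,c>1$ there is a positive integer $m$ with $ca^m>a$. We prove the following results. The lower bounds count only oracle calls, and they hold for randomized algorithms with bounded error.

- Over **every** group whose order is not Conradian, minimizing a function that satisfies (1) takes $\Omega(2^n)$ calls.
- Over every such group, minimizing a $k$-step submodular function takes $2^{n-o(n)}$ calls if $k=o(n)$. It takes exponentially many if $k\le\theta n$ for a constant $\theta<1$, and superpolynomially many if $n-k=\omega(\sqrt{n\log n})$.
- Over every group with a Conradian order, a fully combinatorial algorithm minimizes a $k$-step submodular function in $2^{\lfloor n/(k+1)\rfloor}n^{O(1)}$ steps. For one Conradian order on the wreath product $\mathbf Z\wr\mathbf Z$, this is optimal for all $k$, up to the polynomial factor.

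Thus, for $k=\lfloor\theta n\rfloor$ with $0<\theta<1$, the theorem of [11] extends to the Conradian orders and to no others. If the order is invariant on both sides, our algorithm is strongly polynomial even for $k=1$. Free groups and torsion-free nilpotent groups have such orders [2].

As an example, take the pairs $(v,w)$ of a real payment $v$ and a discount factor $w>0$, with the product $(v,w)(v',w')=(v+wv',ww')$. The lexicographic order that compares $w$ first is invariant on both sides. The one that compares $v$ first is left-invariant but not Conradian, as $a=(1,\frac12)$ and $c=(\frac14,\frac14)$ show. The same group thus lies on both sides of the line. The braid groups on five or more strands have left-invariant orders but no Conradian one; see [2, 17].

We know of no earlier lower bound for noncommutative value groups. For real submodular functions, the best published bound is $\Omega(n\log n)$ deterministic oracle calls, due to Chakrabarty–Graur–Jiang–Sidford [1]. Fox–Woodruff [7] prove a randomized bound of the same order for minimum cuts when only comparisons are allowed. Exponential bounds are known under cardinality constraints [19], for weakly diminishing returns [6], and for posimodular functions [10]. We use the same standard method of hiding a set. The new point is that any single violation of Conrad's condition provides a hiding place.

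Our algorithm keeps the implication graph of [11, 12]. Like Dadush–Végh–Zambelli [4], it derives new implications from approximate minimization.

Our results say nothing new about real submodular functions. They also leave open the case $k=n$ for orders that are not Conradian. In that case $f$ is quasisubmodular in the sense of Milgrom–Shannon [15] (see also [8]), so a lower bound would carry over to that class.

Section 2 collects preliminaries on ordered groups, and Section 3 proves the two lower bounds. Section 4 describes the algorithm, which relies on a procedure Exclude given in Section 5. Section 6 bounds its complexity, constructs the matching example, and derives the dichotomy.

## 2 Left-Ordered Groups

This section fixes the terminology and records three tools. General background can be found in [2].

A group $G$ is *left-ordered* if it carries a total order such that $x<y$ implies $zx<zy$ for all $z\in G$. The order is *bi-invariant* if $x<y$ also implies $xz<yz$. In any left-ordered group, $x\ge1$ is equivalent to $x^{-1}\le 1$. The powers of an element $a>1$ increase strictly with the exponent, and the powers of an element $b\le 1$ do not increase.

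The only nontrivial fact we need about ordered groups is the following.

**Theorem 2.1 (Conrad [3])** *Let $H$ be a nontrivial finitely generated subgroup of a group with a Conradian order. Then there is a nonzero homomorphism $\tau:H\to(\mathbf R,+)$ such that $x\le y$ implies $\tau(x)\le\tau(y)$.*

See also Navas–Rivas [16, Theorem 1.13 and Corollary 1.14], applied to $H$ and its largest proper convex subgroup.

We write $X+u$ for $X\cup\{u\}$ and $X-u$ for $X\setminus\{u\}$. For disjoint $X$ and $A$, put $\Delta_Af(X)=f(X)^{-1}f(X\cup A)$. By transitivity, it suffices to verify (2) for $A\neq\emptyset$ and $Y=X+u$.

**Lemma 2.2** *A bi-invariant order is Conradian, and for such an order every $1$-step submodular function is $n$-step submodular.*

*Proof.* If $c>1$, then $ca>a$, which proves the first claim. For $A=\{u_1,\dots,u_\ell\}$, the element $\Delta_Af(X)$ is the product, from left to right, of $\Delta_{\{u_i\}}f(X\cup\{u_1,\dots,u_{i-1}\})$ for $i=1,\dots,\ell$. No factor increases when $X$ is enlarged. In a bi-invariant order, the product then does not increase either. ■

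In the lower bounds, the algorithm knows $G$ and may process the oracle's answers in any way. We say that a class of functions *requires $T$ oracle calls* if every randomized algorithm that finds a minimizer of each member with probability at least $2/3$ makes at least $T$ calls in the worst case.

**Lemma 2.3** *Let $\mathcal S\subseteq 2^U$, $f_0:2^U\to G$, and $\ell\ge1$. For each $S\in\mathcal S$, let $f_S$ be a function whose unique minimizer is $S$. Suppose that, for every $X\subseteq U$, at most $\ell$ members $S$ satisfy $f_S(X)\ne f_0(X)$. Then the functions $f_S$ require $2|\mathcal S|/(3\ell)-1$ oracle calls.*

*Proof.* Consider an algorithm that makes at most $T$ calls, and fix its random choices. Run it against $f_0$, stopping it if it attempts more than $T$ calls. For all but at most $T\ell$ members $S$, the function $f_S$ gives the same answers, and the resulting run is correct for at most one of these members. Averaging over the random choices yields $\frac23|\mathcal S|\le T\ell+1$. ■

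## 3 Lower Bounds

Throughout this section, $G$ is a left-ordered group whose order is not Conradian. Fix $a,c>1$ such that $ca^m\le a$ for every $m\ge1$, and put

$$K=\{x\in G\mid a^{-1}<x\le 1\}.$$

The translate $a^iK$ consists of the elements $x$ with $a^{i-1}<x\le a^i$. Hence, for $i<j$, every element of $a^iK$ is smaller than every element of $a^jK$.

Both constructions use an element that compresses a long interval into $K$. Given a positive integer $N$, let

$$b=a^{-1}ca^N.$$

**Lemma 3.1** *If $x\ge a^{-N}$, then $bx>a^{-1}$. If $x\le1$, then $bx\le 1$. In particular, $b\le 1$, $bK\subseteq K$, and $b^j\in K$ for all $j\ge0$.*

*Proof.* If $x\ge a^{-N}$, then $bx\ge ba^{-N}=a^{-1}c>a^{-1}$. Since $ca^N\le a$, we have $b\le1$, so $x\le 1$ gives $bx\le b\le1$. The rest follows because $1\in K$ and every $x\in K$ satisfies $a^{-N}\le x\le 1$. ■

We first treat the inequality (1).

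**Theorem 3.2** *The functions $f:2^U\to G$ that satisfy* (1) *require $\frac23\,2^n-1$ oracle calls.*

*Proof.* Take $N=2n+1$ and $z=a^{-n-1}$. For an arbitrary $\phi:2^U\to\{0,1\}$, define

$$e(X)=a^{|X|-n}\,b^{\phi(X)},\qquad f(X)=z^{-1}\,b\,e(X)\,z.$$

If $\phi(X)=0$, then $e(X)z=a^{|X|-2n-1}$, so that $a^{-N}\le e(X)z\le z$. If $\phi(X)=1$, then $bz\in K$ gives $e(X)z\in a^{|X|-n}K$, so that $z<e(X)z\le1$. Therefore $\phi(X)<\phi(Y)$ implies $f(X)<f(Y)$. In both cases, Lemma 3.1 shows that $b\,e(X)z\in K$.

Since $bK\subseteq K$, we obtain

$$f(X)f(Y)=z^{-1}b\,e(X)\cdot b\,e(Y)z\ \in\ z^{-1}b\,a^{|X|-n}K$$

for all $X$ and $Y$. If $X\not\subseteq Y$, then $|X\cap Y|<|X|$, and (1) holds strictly. If $X\subseteq Y$, its two sides coincide. Thus $f$ satisfies (1) for every $\phi$.

Let $f_S$ be the function obtained when $\phi$ vanishes only at $S$, and let $f_0$ be the one obtained from $\phi\equiv1$. Lemma 2.3 applies with $\mathcal S=2^U$ and $\ell=1$. ■

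We now turn to diminishing returns. The next lemma transfers an integer function to $G$. The function must be submodular at small sets, but at large sets it only needs to decrease. Each further element contributes a factor $b$, which changes the scale of the next increment so much that any decrease is large enough.

**Lemma 3.3** *Let $r\ge 0$ be an integer, and let $v:2^U\to\mathbf Z$ satisfy $\max v-\min v<N$ and the following conditions.*

(a) *$v(X\cup A)-v(X)\ge v((X+u)\cup A)-v(X+u)$ whenever $X$, $A$, $\{u\}$ are disjoint, $|X|<r$, and $|A|\le k$.*

(b) *$v(Y')<v(Y)$ whenever $Y\subsetneq Y'$ and $|Y|>r$.*

*Put $j(X)=\max\{0,|X|-r\}$. Then $f(X)=a^{v(X)}b^{j(X)}$ is $k$-step submodular, and $v(X)<v(Y)$ implies $f(X)<f(Y)$.*

*Proof.* The last claim holds because $f(X)\in a^{v(X)}K$.

Let $X$, $A$, $\{u\}$ be disjoint with $1\le|A|\le k$, and let $Y=X+u$. Put

$$d=v(X\cup A)-v(X),\qquad d'=v(Y\cup A)-v(Y),$$

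$$x=a^{d}\,b^{j(X\cup A)}\in a^dK,\qquad y=a^{d'}b^{j(Y\cup A)}\in a^{d'}K.$$

Then $\Delta_Af(X)=b^{-j(X)}x$ and $\Delta_Af(Y)=b^{-j(Y)}y$.

Suppose $|X|<r$. Then $j(X)=j(Y)=0$, so we must show $x\ge y$. Condition (a) gives $d\ge d'$. If $d>d'$, then $x>y$. If $d=d'$, then $x\ge y$ follows from $b\le1$ and $j(X\cup A)\le j(Y\cup A)$.

Suppose $|X|\ge r$. Then $j(Y)=j(X)+1$, so after multiplying on the left by $b^{j(Y)}$ we must show $bx\ge y$. Since $x>a^{d-1}\ge a^{-N}$, Lemma 3.1 gives $bx>a^{-1}$. Since $|Y|>r$, condition (b) gives $d'\le-1$, and hence $y\le a^{-1}$. ■

For $1\le k<n$, define

$$r=\left\lceil\frac{n-k}2\right\rceil,\qquad \Lambda(n,k)=\binom nr\Big/\binom{r+k}r .$$

**Theorem 3.4** *For $1\le k<n$, the $k$-step submodular functions $f:2^U\to G$ require $\frac23\Lambda(n,k)-1$ oracle calls.*

*Proof.* Note that $r+k\le n$. The function

$$h(i)=\min\{ni,\ (n+1)(r+1)-i\}\qquad(0\le i\le n)$$

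is concave and takes values between $0$ and $n^2$. It increases up to $i=r+1$ and decreases strictly afterwards. For $i>r$, we have $h(i)\ge h(n)=nr+r+1>h(r)$.

For each $S\subseteq U$ with $|S|=r$, define

$$v_S(X)=\begin{cases}h(|X|)-n^2&\text{if } S\subseteq X\text{ or }|X|>r+k,\\ h(|X|)&\text{otherwise.}\end{cases}$$

We have $v_S(S)=nr-n^2<0$. Every other set in the first case has more than $r$ elements, and every set in the second case has a nonnegative value. Hence $S$ is the unique minimizer of $v_S$.

We check the hypotheses of Lemma 3.3 with $N=2n^2+1$. The four sets in (a) have at most $r+k$ elements. On such sets, $v_S$ equals $h(|X|)$ minus $n^2$ times the indicator of $S\subseteq X$. This difference is submodular, because $h$ is concave and the indicator is supermodular. Condition (b) holds because $h$ decreases strictly from $r+1$ on and the first case is closed under taking supersets. Thus $f_S(X)=a^{v_S(X)}b^{j(X)}$ is $k$-step submodular, with unique minimizer $S$.

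Define $f_0$ in the same way, omitting the alternative $S\subseteq X$ from the first case. Then $f_S(X)\ne f_0(X)$ only if $S\subseteq X$ and $|X|\le r+k$. Lemma 2.3 applies with $|\mathcal S|=\binom nr$ and $\ell=\binom{r+k}r$. ■

From $\ln t\ge 1-1/t$, we obtain

$$\Lambda(n,k)\ \ge\ \Big(\frac n{r+k}\Big)^r\ \ge\ \exp\frac{r(n-r-k)}n\ =\ \exp\frac{\lfloor (n-k)^2/4\rfloor}{n}. \tag{3}$$

If $k=o(n)$, then $\binom nr=2^{n-o(n)}$ and $\binom{r+k}r\le\binom nk=2^{o(n)}$, so that $\Lambda(n,k)=2^{n-o(n)}$.

The construction also has a consequence that does not mention groups. By (a) and (b), the sign of $v_S(X\cup A)-v_S(X)$ is nonincreasing in $X$ whenever $|A|\le k$. The bound of Theorem 3.4 therefore holds for integer functions bounded by $n^2$ that have this single crossing property for all increments of at most $k$ elements.

## 4 A Branching Algorithm

This section describes an algorithm for minimizing a $k$-step submodular function $f:2^U\to G$, where the order of $G$ is Conradian and $k$ is given.

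A *state* consists of a set $Z\subseteq U$ and a directed acyclic graph $D=(V,F)$ whose vertices are disjoint nonempty subsets of $U\setminus Z$. As in [11], an *ideal* is a vertex set with no outgoing arc, $\mathcal D$ is the family of ideals, and $\Gamma(Y)$ is the union of the vertices in $Y$. The *candidates* of the state are the sets $Z\cup\Gamma(Y)$ with $Y\in\mathcal D$. Minimizing $f$ over the candidates is the same as minimizing

$$\widehat f(Y)=f(Z)^{-1}f(Z\cup\Gamma(Y))\qquad(Y\in\mathcal D).$$

In the initial state, $Z$ and $F$ are empty and $V$ consists of all singletons, so every subset of $U$ is a candidate.

For $u,v\in V$, consider the families

$$\mathcal D_u=\{Y\in\mathcal D\mid u\in Y\},\qquad \mathcal D^v=\{Y\in\mathcal D\mid v\notin Y\},\qquad \mathcal D_u^v=\mathcal D_u\cap\mathcal D^v.$$

We call the nonempty ones *elementary*. Let $R(v)$ be the set of vertices that $v$ reaches, and $Q(v)$ the set of vertices that reach $v$; both contain $v$. The candidates belonging to an elementary family can be *removed* from the state, leaving all other candidates, as follows.

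- To remove $\mathcal D_u$, delete $Q(u)$ from $D$.
- To remove $\mathcal D^v$, add $\Gamma(R(v))$ to $Z$ and delete $R(v)$ from $D$.
- To remove $\mathcal D_u^v$, add the arc $(u,v)$ and contract each strongly connected component.

The procedure Exclude of Section 5 applies when every vertex has at most $k$ elements. It either reports correctly that $\widehat f$ is constant, or returns an elementary family that contains no minimizer of $\widehat f$. A contraction may create a larger vertex, to which (2) no longer applies. The algorithm then branches.

**Algorithm** Minimize$(Z,D)$:

**Step 1:** If some $w\in V$ has more than $k$ elements, make two copies of the state. Remove $\mathcal D_w$ from one and $\mathcal D^w$ from the other. Solve both recursively, and return the answer with the smaller value of $f$.

**Step 2:** Call Exclude. If it reports that $\widehat f$ is constant, return $Z$.

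**Step 3:** Remove the family returned by Exclude, and go to Step 1. ■

**Lemma 4.1** *The algorithm returns a minimizer of $f$ and calls* Exclude *at most $(n^2+n+1)\,2^{\lfloor n/(k+1)\rfloor}$ times.*

*Proof.* Step 1 partitions the candidates, and Step 3 discards no optimal candidate. This proves correctness.

In both branches of Step 1, the set $\Gamma(V)$ loses at least $k+1$ elements. Hence the recursion tree has at most $2^{\lfloor n/(k+1)\rfloor}$ leaves.

Now follow one path from the root to a leaf. Consider the $n^2+n$ conditions on $X\subseteq U$ of the forms "$x\in X$", "$y\notin X$", and "$x\in X$ and $y\notin X$" with $x\ne y$. Each execution of Step 3 removes all candidates that satisfy one of these conditions, and there was at least one such candidate. Candidates are never restored, so Step 3 occurs at most $n^2+n$ times on the path. One more call ends the path. ■

## 5 The Excluding Procedure

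This section constructs Exclude for a state in which every vertex has at most $k$ elements. The homomorphism of Theorem 2.1 turns $\widehat f$ into a real submodular function. The procedure cannot evaluate this homomorphism, but it can approximate it by comparing powers.

An *increment* of $v\in V$ is an element $\widehat f(Y)^{-1}\widehat f(Y+v)$, where $v\notin Y$ and both $Y$ and $Y+v$ are ideals. By (2), it does not increase when $Y$ is enlarged. The smallest admissible $Y$ is $R(v)-v$, and the largest is $V\setminus Q(v)$. Let $\beta_v$ and $\gamma_v$ be the increments at these two ideals, respectively. Every increment of $v$ then lies between $\gamma_v$ and $\beta_v$. Put

$$\alpha=\max\big(\{1\}\cup\{\beta_v,\ \gamma_v^{-1}\mid v\in V\}\big). \tag{4}$$

If $\alpha=1$, then $\beta_v\le1\le\gamma_v$ for every $v$. All increments are then equal to $1$, and $\widehat f$ is constant.

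Assume from now on that $\alpha>1$. Let $H$ be the subgroup generated by all increments. It is finitely generated and contains $\alpha$. It also contains every $\widehat f(Y)$, which is the product of the increments along a chain of ideals from $\emptyset$ to $Y$. Let $\tau:H\to\mathbf R$ be given by Theorem 2.1. Every increment $x$ of $v$ satisfies

$$-\tau(\alpha)\le\tau(\gamma_v)\le\tau(x)\le\tau(\beta_v)\le\tau(\alpha). \tag{5}$$

Since $\tau$ is nonzero, it follows that $\tau(\alpha)>0$. We scale $\tau$ so that $\tau(\alpha)=1$ and define $g(Y)=\tau(\widehat f(Y))$.

**Lemma 5.1** *The function $g$ is submodular on $\mathcal D$ and satisfies $|g|\le n$ and $\max g-\min g\ge1$. Every minimizer of $\widehat f$ minimizes $g$.*

*Proof.* Since $\tau$ is a monotone homomorphism, $g(Y+v)-g(Y)$ does not increase when $Y$ is enlarged. Given ideals $X$ and $Y$, add the vertices of $X\setminus Y$ one at a time to both $X\cap Y$ and $Y$, in an order that keeps all sets ideals. Summing the differences gives $g(X)-g(X\cap Y)\ge g(X\cup Y)-g(Y)$.

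The bound $|g|\le n$ follows from (5) and $g(\emptyset)=0$. Either $\alpha$ or $\alpha^{-1}$ is an increment, so two values of $g$ differ by $1$. The last claim follows from the monotonicity of $\tau$. ■

The next lemma uses a standard decomposition, which also underlies the approximation of submodular functions by directed cut functions [5].

**Lemma 5.2** *Some elementary family $\mathcal C$ satisfies $\min_{\mathcal C}g\ge\min g+1/n^2$.*

*Proof.* The function $\varepsilon=g-\min g$ is nonnegative and submodular. Hence both $\varepsilon(X\cap Y)$ and $\varepsilon(X\cup Y)$ are at most $\varepsilon(X)+\varepsilon(Y)$. Choose minimizers $Y_u$, $Y^v$, $Y_u^v$ of $g$ in the corresponding elementary families. Then

$$V=\bigcup_{u\in V}Y_u,\qquad \emptyset=\bigcap_{v\in V}Y^v,\qquad Y=\bigcup_{u\in Y}\ \bigcap_{v\in V\setminus Y}Y_u^v$$

for every other ideal $Y$. The families used in the last expression are nonempty because they contain $Y$. Each expression has at most $n^2$ terms. Since some ideal has $\varepsilon\ge1$, one of the chosen minimizers has $\varepsilon\ge1/n^2$. ■

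Let $p=3n^4$. For $Y\in\mathcal D$, define

$$\lambda(Y)=\max\{j\in\mathbf Z\mid \alpha^j\le\widehat f(Y)^p\},\qquad \widetilde g(Y)=\lambda(Y)+|Y|\,|V\setminus Y|.$$

The quadratic term is the usual device for absorbing rounding errors.

**Lemma 5.3** *The integer function $\widetilde g$ is well defined and submodular on $\mathcal D$, and $|\widetilde g-pg|\le n^2$. One of its values can be computed by two oracle calls and $O(pn)$ group operations and comparisons.*

*Proof.* If $\alpha^j\le\widehat f(Y)^p$, then $j\le pg(Y)$. Otherwise, $j\ge pg(Y)$. Thus $\lambda(Y)$ exists and satisfies

$$pg(Y)-1\le\lambda(Y)\le pg(Y).$$

This gives the bound on $|\widetilde g-pg|$. It also gives $|\lambda(Y)|\le pn+1$, so $\lambda(Y)$ can be found by scanning the powers of $\alpha$ in this range.

For comparable ideals, the submodular inequality is trivial. For incomparable $X$ and $Y$, the function $\lambda$ violates it by at most $2$, whereas the quadratic term satisfies it with slack $2\,|X\setminus Y|\,|Y\setminus X|\ge2$. ■

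**Procedure** Exclude:

**Step 1:** Compute $\alpha$ by (4). If $\alpha=1$, report that $\widehat f$ is constant.

**Step 2:** Compute $\min_{\mathcal C}\widetilde g$ for every elementary family $\mathcal C$.

**Step 3:** Return a family for which this minimum is largest. ■

**Theorem 5.4** *The procedure* Exclude *takes $n^{O(1)}$ steps, and any family it returns contains no minimizer of $\widehat f$.*

*Proof.* There are $O(n^2)$ elementary families, each a lattice of sets described by a directed graph. An integer submodular function can be minimized over such a lattice in polynomial time [9, 18]. These minimizations see only the values of $\widetilde g$, which are integers bounded by a polynomial in $n$. Together with Lemma 5.3, this gives the time bound.

Let $\mathcal C$ be the returned family, and $\mathcal C^*$ the family of Lemma 5.2. Then

$$p\min_{\mathcal C}g\ \ge\ \min_{\mathcal C}\widetilde g-n^2\ \ge\ \min_{\mathcal C^*}\widetilde g-n^2\ \ge\ p\min_{\mathcal C^*}g-2n^2\ \ge\ p\min g+n^2.$$

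Hence $\mathcal C$ contains no minimizer of $g$. By Lemma 5.1, it contains no minimizer of $\widehat f$. ■

## 6 Complexity

This section states the running time of the algorithm, shows that its exponential factor is necessary, and combines the bounds.

**Theorem 6.1** *If the order of $G$ is Conradian, a fully combinatorial algorithm minimizes any $k$-step submodular function $f:2^U\to G$ in $2^{\lfloor n/(k+1)\rfloor}n^{O(1)}$ steps. If the order is bi-invariant, $n^{O(1)}$ steps suffice for every $k\ge1$.*

*Proof.* The first claim follows from Lemma 4.1 and Theorem 5.4, since the algorithm applies only group operations and comparisons to elements of $G$. For the second, Lemma 2.2 allows us to take $k=n$. ■

For the matching example, let $W$ consist of the pairs $(s,x)$, where $s\in\mathbf Z$ and $x:\mathbf Z\to\mathbf Z$ has finite support. Write $(\sigma^tx)(i)=x(i+t)$, and define

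$$(s,x)(t,y)=(s+t,\ \sigma^tx+y).$$

This is the wreath product $\mathbf Z\wr\mathbf Z$, and

$$(s,x)^{-1}(t,y)=(t-s,\ y-\sigma^{t-s}x). \tag{6}$$

Order $W$ lexicographically by the sequence $s,\,x(0),\,x(1),\,x(-1),\,x(2),\dots$. Left multiplication preserves the order of first coordinates. When two first coordinates agree, it adds the same function to both second coordinates. Hence the order is left-invariant.

The order is also Conradian. Indeed, let $a,c>1$. If one of them has a positive first coordinate, then $ca^2$ has a larger first coordinate than $a$. Otherwise they commute, and $ca=ac>a$.

**Theorem 6.2** *For $1\le k\le n$, the $k$-step submodular functions $f:2^U\to W$ require $\frac23\,2^{\lfloor n/(k+1)\rfloor}-1$ oracle calls.*

*Proof.* Let $m=\lfloor n/(k+1)\rfloor$. Choose disjoint blocks $B_1,\dots,B_m\subseteq U$ of size $k+1$, and put

$$s(X)=|X|-(k+1)\,\big|\{i\mid B_i\subseteq X\}\big|.$$

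The function $s$ is submodular and takes values between $0$ and $n$. It vanishes exactly on the $2^m$ unions of blocks, and $s(X)\equiv|X|\pmod{k+1}$.

For an arbitrary $\phi:2^U\to\{0,1\}$, let $f(X)=(s(X),x_X)$, where

$$x_X(0)=\phi(X),\qquad x_X(i)=2|X|\quad(1\le|i|\le n),$$

and $x_X$ vanishes elsewhere.

Let $A$ be disjoint from $X$ with $1\le|A|\le k$, and put $d=s(X\cup A)-s(X)$. Since $d\equiv|A|\pmod{k+1}$, we have $1\le|d|\le n$. By (6), the first two entries of $\Delta_Af(X)$ in the lexicographic order are

$$d\qquad\text{and}\qquad\phi(X\cup A)-2|X|.$$

When $X$ is replaced by $X+u$, the first entry does not increase and the second decreases strictly. Thus $f$ is $k$-step submodular for every $\phi$.

If $\phi$ vanishes only at one union $S$ of blocks, then $S$ is the unique minimizer of $f$. Apply Lemma 2.3 with $\ell=1$, taking $f_0$ from $\phi\equiv1$. ■

The group $W$ also shows why Theorem 6.1 is stated for (2) rather than (1). With $x_X$ as above, let $f(X)=(1,x_X)$. The first two entries of $f(X)f(Y)$ are $2$ and $2|X|+\phi(Y)$, so $f$ satisfies (1) for every $\phi$. Conrad's condition is therefore necessary, but not sufficient, for a polynomial algorithm under (1) alone.

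For diminishing returns, it is both necessary and sufficient in the following range.

**Theorem 6.3** *Let $G$ be a left-ordered group, and let $k=k(n)$ satisfy $k=\Omega(n/\log n)$ and $n-k=\omega(\sqrt{n\log n})$. Then the following statements are equivalent.*

(i) *The order of $G$ is Conradian.*

(ii) *A fully combinatorial, strongly polynomial algorithm, given $k$, minimizes every $k$-step submodular function with values in $G$.*

(iii) *A randomized algorithm minimizes every such function with probability at least $2/3$, using polynomially many oracle calls and unlimited computation.*

*Moreover, for every fixed $k\ge1$, the order is Conradian if and only if $O((2-\delta)^n)$ oracle calls suffice for some $\delta>0$.*

*Proof.* Since $n/(k+1)=O(\log n)$, Theorem 6.1 shows that (i) implies (ii). Clearly (ii) implies (iii). If (i) fails, Theorem 3.4 and (3) give a lower bound of $n^{\omega(1)}$ calls, so (iii) fails.

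For fixed $k$, Theorem 6.1 gives an upper bound of $2^{n/2}n^{O(1)}$ calls when the order is Conradian. Otherwise, Theorem 3.4 gives a lower bound of $2^{n-o(n)}$. ■
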